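# The Limit Problems of the Penalty-Barrier Direct Transcription Method with Saturated Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuenhofen's convergence proof for the penalty-barrier transcription of optimal control problems assumes a bounded constraint residual, to be enforced by clipping. We ask which problem the method then solves. We consider Lipschitz data, bounded controls, a residual whose norm saturates at $K$, uniform meshes of size $h$ and degree $p$, and penalty parameters $h^2\ll\omega\ll1$.

We prove that a jump of the state costs, asymptotically, the residual $K^2\lambda$, where $\lambda=h\tanh^2\big(\log(p^2/h)/(2p)\big)$. For $\omega\ll\lambda$ the method solves the relaxed control problem. For $\omega$ proportional to $\lambda$ it solves a problem with priced jumps. For $\omega\gg\lambda^{2/3}$ it ignores the dynamics. In between, the hidden constraints of a smooth semi-explicit system return one at a time, at the thresholds $\omega=\lambda^{2k/(2k+1)}$, up to the first one that contains the control. For fixed degree, control-free hidden constraints and under a rank condition, we also find the limit value at these thresholds.

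## Contents

1. Introduction
2. Finite Element Method
3. Small Penalty Parameters
4. Large Penalty Parameters
5. Conclusions

# 1 Introduction

## 1.1 Problem Statement

Let $\Omega:=(t_0,t_E)$, $\mathcal Z:=[0,Z]^{n_z}$ with $Z>0$, and $t^{(1)},\dots,t^{(M)}\in\overline\Omega$. The unknown is $x=(y,z)$, with $y\in H^1(\Omega)^{n_y}$ and measurable $z:\Omega\to\mathcal Z$. As in [1], we consider

$$
\left\{\begin{aligned}
\min_x\quad&F(x):=\int_\Omega f(\dot y,y,z,t)\,dt\\
\text{subject to}\quad&b\big(y(t^{(1)}),\dots,y(t^{(M)})\big)=0,\qquad c(\dot y,y,z,t)=0\ \text{ a.e.}
\end{aligned}\right\}\tag{OCP}
$$

With the Euclidean norm $\|\cdot\|$, put

$$
r(x):=\int_\Omega\|c\|^2dt+\|b\|^2,\qquad F_\omega:=F+\frac r{2\omega},\qquad \Gamma(x):=-\sum_{j=1}^{n_z}\int_\Omega\log z_{[j]}\,dt .
$$

We use uniform meshes of open elements of length $h$, whose nodes include the points $t^{(i)}$. The set $\mathcal X_{h,p}$ consists of the $x$ as above that are polynomials of degree at most $p$ on each element.

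The method of [1] minimizes $F_\omega+\tau\Gamma$ over $\mathcal X_{h,p}$, subject to a positive lower bound on $z$. We use only that this bound is at most $\omega$. We denote by $x_h^*$ any admissible point whose value is within $o(1)$ of the infimum.

## 1.2 Assumptions

We write $v$ for the argument $\dot y$ of $f$ and $c$.

1. **Feasibility:** (OCP) has a minimizer $x^*$.
2. **Boundedness:** $f,c,b$ are bounded.
3. **L-continuity:** $f,c,b$ are Lipschitz-continuous in all arguments, including $t$.
4. **Saturation:** There are $K,R>0$ such that $\|c\|\le K$, with equality if $\|v\|\ge R$ or $\|y\|\ge R$. Also, $\|b\|\ge1/R$ if some argument of $b$ has norm at least $R$.

Limits are taken along a sequence $h\to0$, and $p\ge1$ may depend on $h$. We write $A\ll B$ for $A/B\to0$, and $A\asymp B$ if $A/B$ and $B/A$ are bounded. The parameters satisfy

$$h^2\ll\omega\ll1,\qquad 0<\tau\le\omega .$$

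**Remarks**

- In [1], Assumption 2 is enforced by bounding the outputs. Assumption 4 describes a way of doing so. Its first part holds for $c=\min\{K,\|\tilde c\|\}$ whenever $\|\tilde c\|\to\infty$ as $\|(v,y)\|\to\infty$, uniformly in $z$ and $t$. Its second part can be arranged by appending a component to $b$, without changing the feasible set.
- The bound $Z$ replaces the hypothesis $\|z_h^*\|_{L^\infty}=\mathcal O(1)$ of [1]. Without it, $F_\omega+\tau\Gamma$ is unbounded below when $n_z\ge1$.

## 1.3 Goal

The convergence theorems for this method [1–4] bound $r(x_h^*)$ and the one-sided gap $\max\{F(x_h^*)-F(x^*),0\}$. But if $c$ is bounded, then $y$ can move a long way in a short time while $r$ stays small. So these bounds do not say which problem is solved in the limit. Our goal is to identify it.

Define

$$
\Lambda:=\log\frac{p^2}h,\qquad \lambda:=h\tanh^2\frac{\Lambda}{2p},\qquad \alpha_k:=\frac{2k}{2k+1}.
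$$

For fixed $p$ we have $\lambda/h\to1$. For $p\gg\Lambda$, the length $\lambda$ is asymptotic to $h\Lambda^2/(4p^2)$. We obtain the following limit problems.

| Penalty parameter | Limit problem | Theorem |
|---|---|---|
| $\omega\ll\lambda$ | (OCP) with relaxed controls | 3.3 |
| $\omega$ proportional to $\lambda$ | the same, with jumps of $y$ at a fixed price | 3.3 |
| $\lambda^{2/3}\ll\omega$ | pointwise minimization of $f$ subject to $c=0$ | 4.2 |
| $\lambda^{\alpha_{k+1}}\ll\omega\ll\lambda^{\alpha_k}$ | pointwise minimization with $k$ hidden constraints | 4.2 |
| $\omega$ proportional to $\lambda^{\alpha_k}$ | the $k$-th hidden constraint is penalized with exponent $2/(2k+1)$ | 4.3 |

The last two rows concern the smooth semi-explicit systems of Section 4.1, and need the first $k-1$ hidden constraints to be free of $z$. The last row needs the same for the $k$-th, together with fixed $p$ and a rank condition. In the last three rows we prove convergence of optimal values. In the first two we also prove subsequential convergence of the states.

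**Remark: Earlier Work** Integral penalties for the dynamics go back to Balakrishnan [5]. Hanke and März [6] analyze unclipped least-squares methods for higher-index equations. That a function and its derivative decouple once a small set is disregarded is the idea behind Alberti's theorem [7].

The closest precedent for Theorem 3.3 is Chambolle's derivation of the Mumford–Shah energy from truncated finite differences [8], which corresponds to $p=1$. Solci [9] and Braides and Fonseca [10] obtain jump energies from higher-order singular perturbations. Here the price of a jump is set by the polynomial degree instead. The exponent $2/3$ is familiar from sawtooth microstructure [11], and the exponent $2/(2k+1)$ from approximation with free knots [12, 13]. To our knowledge, the length $\lambda$ and the limit problems of the transcription method have not been identified before.

## 1.4 Outline

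Section 2 bounds the cost of a jump from both sides and provides comparison functions. Section 3 treats $\omega=\mathcal O(\lambda)$. Section 4 treats larger $\omega$ and gives an example in which the limits differ.

# 2 Finite Element Method

We have $\Lambda\to\infty$. For $\Lambda\ge2$, the inequalities $1/(2p)\le\tanh(\Lambda/(2p))\le\Lambda/(2p)$ give

$$\tfrac14e^{-\Lambda}\le\lambda\le\tfrac14\Lambda^2e^{-\Lambda}.\tag{1}$$

## 2.1 Stability

Let $\mathsf T_p$ be the Chebyshev polynomial. We use the Remez inequality [14, Section 5.1]. Suppose that a polynomial $P$ of degree at most $p$ satisfies $|P|\le R$ on an interval of length $h$, except on a set of measure at most $sh$, where $s=\tanh^2\beta$ and $\beta>0$. Then, on the whole interval,

$$|P|\le R\,\mathsf T_p\Big(\frac{1+s}{1-s}\Big)=R\cosh(2p\beta)\le Re^{2p\beta}.\tag{2}$$

Taking scalar products with unit vectors extends this to vector-valued $P$.

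For $x\in\mathcal X_{h,p}$ let $S:=\{t:\|\dot y(t)\|>R\}$. Given $\theta\in(0,1)$, we call an element $T$ *broken* if $|S\cap T|>\theta^2\lambda$. Let $B$ be the union of the broken elements and $N$ their number.

**Lemma 2.1** (Broken Elements). *Every $x\in\mathcal X_{h,p}$ satisfies*

$$\theta^2K^2\lambda N\le\int_B\|c\|^2dt\le r(x),\qquad \int_{S\setminus B}\|\dot y\|\,dt\le\frac R{K^2}\,e^{\theta\Lambda}\,r(x).$$

Proof: On $S$ we have $\|c\|=K$. This gives the first claim, and also $|S|\le r(x)/K^2$. Concavity of $\tanh$ yields $\theta^2\lambda\le h\tanh^2(\theta\Lambda/(2p))$. So (2) gives $\|\dot y\|\le Re^{\theta\Lambda}$ on every unbroken element. □

## 2.2 The Cheapest Jump

The next lemma shows that the length $\lambda$ also suffices for a jump.

**Lemma 2.2** (Jump Profile). *There are polynomials $Q$ of degree at most $p$ and numbers $\lambda'\in(0,h]$ with*

$$Q(0)=1,\quad Q(h)=0,\quad \lambda'\le(1+o(1))\lambda,\quad\int_{\lambda'}^h(Q^2+\dot Q^2)\,dt=o(\lambda).$$

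Proof: Put $\eta:=\Lambda^{-1/2}$. We may assume $\eta<1/4$. If $p\le1/\eta$, then $\lambda/h\ge\tanh^2(\sqrt\Lambda/2)=1-o(1)$. In this case we take $Q$ affine and $\lambda':=h$.

Otherwise, put

$$n:=\lceil\eta p\rceil,\quad m:=p-n\ge(1-2\eta)p,\quad\beta:=\frac{(1+\eta)\Lambda}{2m},\quad s:=\tanh^2\beta,\quad\lambda':=sh .$$

Concavity of $\tanh$ gives $\lambda'\le\big(\frac{1+\eta}{1-2\eta}\big)^2\lambda$. On $[0,1]$ define

$$D(u):=\frac{1-\mathsf T_n(1-2u)}{2n^2u},\qquad P(u):=\Big(1+\mathsf T_m\Big(\frac{1+s-2u}{1-s}\Big)\Big)D(u).$$

Since $D(\sin^2\phi)=\sin^2(n\phi)/(n\sin\phi)^2$, we have $D(0)=1$ and $0\le D(u)\le\min\{1,1/(n^2u)\}$. Hence $P$ is a polynomial of degree at most $p-1$, nonnegative on $[0,1]$, with

$$P(0)\ge\tfrac12e^{(1+\eta)\Lambda},\qquad\int_s^1P^2du\le4\int_0^1D^2du\le\frac8{n^2}.$$

Markov's inequality $\max|P'|\le2p^2\max|P|$ shows that $P\ge\frac12\max P$ on an interval of length $1/(4p^2)$. Thus $A:=\int_0^1P\,du$ satisfies $hA\ge e^{\eta\Lambda}/16$.

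Set $Q(t):=A^{-1}\int_{t/h}^1P\,du$. By (1),

$$\int_{\lambda'}^h\dot Q^2dt=\frac h{(hA)^2}\int_s^1P^2du\le2^{11}\Lambda e^{-2\sqrt\Lambda}\,e^{-\Lambda}=o(\lambda).$$

The bound for $Q^2$ follows because $Q(h)=0$. □

## 2.3 Optimality

For a piecewise Lipschitz function $y$, defined at every point of $\overline\Omega$, we count jumps by

$$J(y):=\#\{t>t_0:y(t-)\ne y(t)\}+\#\{t<t_E:y(t)\ne y(t+)\}.$$

A *polygon* is a pair $\hat x=(\hat y,\hat z)$ such that $\hat y$ is affine and $\hat z\in\mathcal Z$ is constant on each element. The nodal values of $\hat y$ are arbitrary. We evaluate $F(\hat x)$ and $r(\hat x)$ with the elementwise derivative.

**Lemma 2.3** (Comparison). *Let $\hat x_h$ be polygons with $\sup\|\hat y_h\|=\mathcal O(1)$ and $r(\hat x_h)+\lambda J(\hat y_h)=\mathcal O(\omega)$. Then*

$$F_\omega(x_h^*)\le F_\omega(\hat x_h)+\frac{K^2\lambda}{2\omega}J(\hat y_h)+o(1).$$

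Proof: We drop the index $h$ and write $J:=J(\hat y)$. Put $z:=\max\{\hat z,\omega\}$ componentwise. On each element $(t',t'')$ put

$$y(t):=\hat y(t)+\big(\hat y(t')-\hat y(t'+)\big)Q(t-t')+\big(\hat y(t'')-\hat y(t''-)\big)Q(t''-t).$$

Then $y$ is continuous and has the nodal values of $\hat y$, and $x=(y,z)$ is admissible.

Remove from $\Omega$ an interval of length $\lambda'$ next to each jump, on the side of its correction term. On the remainder, $(\dot y,y,z)$ differs from $(\dot{\hat y},\hat y,\hat z)$ in $L^2$ by $o(1)\sqrt{\lambda J}+\mathcal O(\omega)=o(\sqrt\omega)$. On the removed set, $f$ is bounded and $\|c\|\le K$. Therefore $F(x)\le F(\hat x)+o(1)$ and

$$r(x)\le K^2\lambda'J+\big(\sqrt{r(\hat x)}+o(\sqrt\omega)\big)^2\le K^2\lambda J+r(\hat x)+o(\omega).$$

Finally, $\tau\Gamma(x)-\tau\Gamma(x_h^*)\le\omega\, n_z|\Omega|\log(Z/\omega)\to0$. □

We construct polygons with a theorem of Bárány and Grinberg [15]: if $C_1,\dots,C_n$ are subsets of the unit ball of $\mathbb R^d$ with $0\in\operatorname{conv}C_i$, then there are $c_i\in C_i$ with $\|c_1+\dots+c_j\|\le2d$ for all $j$. The following auxiliary lemma is a direct application.

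**Lemma 2.4** (Rounding). *Let $y$ be Lipschitz on an interval $I$ between two nodes. Let $\nu_t$ be a measurable family of probability measures on $\{\|v\|\le R'\}\times\mathcal Z$. Suppose that, for almost every $t$,*

$$\dot y(t)=\int v\,d\nu_t\qquad\text{and}\qquad\|c(v,y(t),z,t)\|\le\varepsilon\quad\nu_t\text{-a.e.}$$

*Then there is a polygon on $I$ without jumps, along which $\|\hat y-y\|\le Ch$ and $\|c\|\le\varepsilon+Ch$. Its cost is within $Ch$ of $\int_I\int f(v,y(t),z,t)\,d\nu_t\,dt$. The constant $C$ depends only on $R'$ and the data.*

Proof: For an element $T\subset I$, consider the compact set

$$C_T:=\big\{\big(v,f(v,y(t),z,t)\big):\ t\in\overline T,\ \|v\|\le R',\ z\in\mathcal Z,\ \|c(v,y(t),z,t)\|\le\varepsilon\big\}.$$

Its convex hull contains $m_T:=h^{-1}\int_T\int(v,f)\,d\nu_t\,dt$. Apply the theorem to the sets $C_T-m_T$, after a common scaling. We obtain points $(v_T,f_T)\in C_T$, with associated $z_T$ and $t_T$, such that all partial sums of $(v_T,f_T)-m_T$ are bounded.

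Let $\hat y$ start where $y$ starts, and let $\dot{\hat y}=v_T$ and $\hat z=z_T$ on $T$. The first components of the partial sums give $\|\hat y-y\|\le Ch$. Hence $(\hat y(t),t)$ is within $Ch$ of $(y(t_T),t_T)$ on $T$. Assumption 3 and the last component of the sum give the other claims. □

Apply Lemma 2.4 to $x^*$, with Dirac measures and $\varepsilon=0$, and then apply Lemma 2.3. In every regime we obtain

$$F_\omega(x_h^*)\le F(x^*)+o(1),\qquad r(x_h^*)=\mathcal O(\omega).\tag{3}$$

So both error measures of [1] tend to zero in all rows of the table.

# 3 Small Penalty Parameters

## 3.1 Trajectories with Jumps

A *trajectory* is a pair $(y,\nu)$. Here $y:\overline\Omega\to\mathbb R^{n_y}$ is Lipschitz on each open interval of a finite partition, and $\nu_t$ is a measurable family of probability measures on $\mathbb R^{n_y}\times\mathcal Z$. We require $b(y(t^{(1)}),\dots,y(t^{(M)}))=0$ and, for almost every $t$,

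$$\dot y(t)=\int v\,d\nu_t,\qquad c(v,y(t),z,t)=0\quad\nu_t\text{-a.e.}$$

The cost is $F(y,\nu):=\int_\Omega\int f(v,y(t),z,t)\,d\nu_t\,dt$. For $\kappa\in(0,\infty]$, with the convention $\infty\cdot0=0$, we define the *jump problem*

$$V(\kappa):=\inf_{(y,\nu)}\big\{F(y,\nu)+\kappa J(y)\big\}.\tag{JP}$$

For $\kappa=\infty$ this is the usual relaxation of (OCP) by Young measures.

**Lemma 3.1** (Occupation Measure). *Let $x_h\in\mathcal X_{h,p}$ and $r(x_h)\to0$. There is a measure $\mu$ on $\{c=0\}$, whose $t$-marginal is Lebesgue measure, such that along a subsequence*

$$\int_\Omega\varphi(\dot y_h,y_h,z_h,t)\,dt\to\int\varphi\,d\mu\qquad\text{for all bounded continuous }\varphi .$$

Proof: The set where $\|\dot y_h\|\ge R$ or $\|y_h\|\ge R$ has measure at most $r(x_h)/K^2\to0$. On its complement, push Lebesgue measure forward by $t\mapsto(\dot y_h,y_h,z_h,t)$. These measures live on a fixed compact set. Any weak limit $\mu$ has the stated properties, since $\int\|c\|^2d\mu=0$. □

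The following theorem concerns arbitrary Finite Element functions, and places no restriction on $p$.

**Theorem 3.2** (Number of Jumps). *Let $x_h\in\mathcal X_{h,p}$ and $r(x_h)/(K^2\lambda)\to\rho<\infty$. Then there is a trajectory $(y,\nu)$ with*

$$J(y)\le\rho$$

*such that, along a subsequence, $y_h\to y$ in measure and $F(x_h)\to F(y,\nu)$. If $\rho<1$, the convergence of $y_h$ is uniform.*

Proof: Choose $\theta<1$ with $\rho/\theta^2<\lfloor\rho\rfloor+1$. By Lemma 2.1, eventually $N\le\lfloor\rho\rfloor$. Pass to a subsequence on which $N$ is constant and the broken elements converge to points $s_1\le\dots\le s_N$. Put $s_0:=t_0$ and $s_{N+1}:=t_E$.

The set $\overline\Omega\setminus B$ consists of closed intervals $I_0,\dots,I_N$, some of which may be points. Lemma 2.1 and (1) give $\int_{S\setminus B}\|\dot y_h\|\,dt\to0$. Hence

$$\|y_h(t)-y_h(t')\|\le R|t-t'|+o(1)\qquad\text{uniformly for }t,t'\in I_j.\tag{4}$$

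If $s_j<s_{j+1}$, then $y_h$ is bounded on $I_j$, because $\|y_h\|\ge R$ only on a set of vanishing measure. By (4) and the Arzelà–Ascoli argument, a subsequence converges locally uniformly on $(s_j,s_{j+1})$ to a Lipschitz function $y$. For $N=0$ it converges uniformly on $\overline\Omega$.

Each $t^{(i)}$ is a node, so it lies in some $I_j$, and we may take $j$ independent of $h$. The values $y_h(t^{(i)})$ are bounded by Assumption 4. We define $y(t^{(i)})$ as their limit along a further subsequence, so that $b=0$. At the remaining points $s_j$, we let $y$ equal one of its one-sided limits.

At a point other than the $t^{(i)}$, at most one jump is counted, and only if a broken element converges to that point. Now let $t^{(i)}\in I_j$. By (4), a jump on the left of $t^{(i)}$ forces the broken element preceding $I_j$ to converge to $t^{(i)}$. A jump on the right forces the same for the broken element following $I_j$. Distinct jumps thus use distinct broken elements, and $J(y)\le N$.

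Take $\mu$ from Lemma 3.1. Since $y_h\to y$ in measure, its state variable equals $y(t)$ almost everywhere. Disintegration in $t$ gives measures $\nu_t$ on which $c$ vanishes, and $F(x_h)\to F(y,\nu)$.

Finally, let $[t,t']\subset(s_j,s_{j+1})$, and let $\varphi(v)$ be bounded, continuous and equal to $v$ for $\|v\|\le R$. Then

$$y_h(t')-y_h(t)=\int_t^{t'}\varphi(\dot y_h)\,du+o(1)\to\int_t^{t'}\!\!\int v\,d\nu_u\,du .$$

So $(y,\nu)$ is a trajectory. □

## 3.2 Convergence

**Theorem 3.3** (Convergence to the Jump Problem). *Suppose that*

$$\frac{K^2\lambda}{2\omega}\to\kappa\in(0,\infty].$$

*Then $F_\omega(x_h^*)\to V(\kappa)$. Every subsequence of $y_h^*$ has a further subsequence that converges in measure to the state of a minimizer of (JP). For $\kappa=\infty$ this convergence is uniform, and $F(x_h^*)\to V(\infty)$.*

Proof: We begin with the upper bound. Let $(y,\nu)$ be a trajectory, with $J(y)=0$ if $\kappa=\infty$. Add the points $t^{(i)}$ to its partition. For each partition point choose a nearest node. For small $h$, there is a piecewise affine bijection $\phi$ of $\overline\Omega$ that maps these nodes to the partition points, with $\phi(t)=t+\mathcal O(h)$ and $\dot\phi=1+\mathcal O(h)$. It fixes each $t^{(i)}$.

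Consider $y\circ\phi$, together with the images of $\nu_{\phi(t)}$ under $(v,z)\mapsto(\dot\phi(t)v,z)$. On each piece, this pair satisfies the hypotheses of Lemma 2.4 with $R'=2R$ and $\varepsilon=\mathcal O(h)$. Its cost is $F(y,\nu)+\mathcal O(h)$.

We round each piece. At a partition node, we give $\hat y_h$ its one-sided limit from a side on which $y\circ\phi$ is continuous. If there is no such side, we give it the value of $y\circ\phi$. The resulting polygon has

$$J(\hat y_h)\le J(y),\qquad r(\hat x_h)=\mathcal O(h^2)=o(\omega),\qquad F(\hat x_h)\to F(y,\nu).$$

Lemma 2.3 now gives $\limsup F_\omega(x_h^*)\le V(\kappa)$.

For the lower bound, (3) shows that $r(x_h^*)/(K^2\lambda)$ is bounded. From any subsequence extract one on which this ratio has a limit $\rho$, and apply Theorem 3.2. If $\kappa<\infty$, then

$$F_\omega(x_h^*)\to F(y,\nu)+\kappa\rho\ge F(y,\nu)+\kappa J(y)\ge V(\kappa).$$

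If $\kappa=\infty$, then $\rho=0$, so $J(y)=0$ and $F(x_h^*)\to F(y,\nu)\ge V(\infty)$. In both cases the upper bound forces equality. □

**Remark: Range of Degrees** Parameters with $h^2\ll\omega=\mathcal O(\lambda)$ exist precisely when $p\ll h^{-1/2}\log(1/h)$. This is the range of degrees covered by Theorem 3.3.

# 4 Large Penalty Parameters

For $\omega\gg\lambda$ the method can afford a growing number of jumps. The constraints then need to hold only approximately, along short arcs.

## 4.1 Hidden Constraints

For every problem we define the *pointwise value*

$$w_0(t):=\min\{f(v,y,z,t):\ z\in\mathcal Z,\ c(v,y,z,t)=0\},\qquad W_0:=\int_\Omega w_0\,dt .$$

Here $v$ and $y$ are independent variables, and $b$ has disappeared.

We call (OCP) *semi-explicit* if

$$\|c(v,y,z,t)\|=\min\Big\{K,\ \big\|\big(v-g(y,z,t),\ a(y,t),\ \chi(y)\big)\big\|\Big\},$$

where $g,a,\chi$ are of class $C^\infty$ and the zero set of $\chi$ is a closed ball $Y$ of positive radius. The constraints are thus $\dot y=g$, $a=0$ and $y\in Y$. The function $\chi$ serves to confine the state, as Assumption 4 requires. All its derivatives vanish on $Y$.

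The *hidden constraints* $a_1,a_2,\dots$ are given by

$$a_0:=a,\qquad a_{j+1}:=\partial_ta_j+\partial_ya_j\cdot g .$$

We say that the problem has *order at least $k$* if it is semi-explicit and $a_0,\dots,a_{k-1}$ do not depend on $z$. In that case, for $k\ge1$, we put

$$w_k(t):=\min_{y,\nu}\Big\{\int f\big(g(y,z,t),y,z,t\big)\,d\nu(z):\ \int a_j(y,z,t)\,d\nu(z)=0\ \text{ for }0\le j\le k\Big\}$$

and $W_k:=\int_\Omega w_k\,dt$. The minimum runs over $y\in Y$ and probability measures $\nu$ on $\mathcal Z$. For $k=0$ this formula reproduces $w_0$.

Differentiating $a(y^*(t),t)=0$ shows that $x^*$ supplies an admissible point for almost every $t$. By compactness, $w_k$ is finite everywhere and lower semicontinuous. The same holds for $w_0$ in the general case.

**Lemma 4.1** (Return of Hidden Constraints). *Let $k=0$, or let the problem have order at least $k\ge1$. Suppose that $\omega\ll\lambda^{\alpha_k}$ and that $x_h\in\mathcal X_{h,p}$ satisfies $r(x_h)=\mathcal O(\omega)$. Then*

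$$\liminf F(x_h)\ge W_k .$$

*This remains true if a bounded continuous function of $(y,t)$ is added to $f$ in both $F$ and $W_k$.*

Proof: For $k=0$, Lemma 3.1 gives the claim, because $f\ge w_0(t)$ on $\{c=0\}$.

Let $k\ge1$. The hypothesis says that $\omega^{1/(2k)}\ll\lambda/\omega$. So we can cut $\Omega$ into blocks of equal length $\delta$, and choose $\eta\to0$, such that

$$\omega^{1/(2k)}\ll\delta\ll\min\{1,\lambda/\omega\},\qquad\sqrt\omega\ll\eta\delta^k .$$

In particular $h\ll\delta$. We use Lemma 2.1 with $\theta=1/4$. The blocks that meet $B$ have total length $\mathcal O(\delta\omega/\lambda)=o(1)$. Also, $e^{\Lambda/4}\sqrt\omega\le e^{\Lambda/4}\lambda^{1/3}\to0$ by (1). Therefore

$$\int_{\Omega\setminus B}\sigma\,dt=\mathcal O(\sqrt\omega),\qquad\text{where }\sigma:=\|c\|+\mathbf 1_S\|\dot y_h\| .$$

Call a block *good* if it misses $B$ and the mean of $\sigma$ over it is at most $\eta\delta^k$. The other blocks have total length $o(1)$.

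On a good block, $y_h$ varies by $\mathcal O(\delta)$, and $\|c\|<K$ somewhere. Hence $\|y_h\|\le R+o(1)$ there. With $e:=\dot y_h-g(y_h,z_h,t)$ and $u_j:=a_j(y_h,z_h,t)$, it follows that $\|e\|+\|u_0\|\le C\sigma$. The chain rule gives

$$\dot u_j=u_{j+1}+\partial_ya_j\cdot e\qquad(0\le j<k).\tag{5}$$

For $\varphi\in C_c^\infty(0,1)$ and a good block $(t',t'+\delta)$, we claim that

$$\int_0^1\varphi(s)\,u_j(t'+\delta s)\,ds=\mathcal O(\eta\delta^{k-j})\qquad(0\le j\le k),$$

with constants depending on $\varphi$. For $j=0$ this follows from $\|u_0\|\le C\sigma$. For the induction step, insert (5) and integrate by parts. This replaces $\varphi$ by $-\varphi'/\delta$ and adds an error $\mathcal O(\eta\delta^k)$, which proves the claim.

The $u_j$ are bounded on good blocks, and $\varphi$ can approximate $1$ in $L^1$. Hence the means of $u_0,\dots,u_k$ over good blocks tend to zero uniformly.

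Let $\Phi_h$ equal the mean of $f(\dot y_h,y_h,z_h,\cdot)$ on each good block, and $\sup f$ elsewhere. Fix $t$, and consider any subsequence along which the block containing $t$ is good. Along a further subsequence, $y_h$ converges uniformly on this block to a point $\bar y$, and the distribution of $z_h$ over it converges to some $\nu$.

Since the mean of $\|c\|$ tends to zero, $\bar y\in Y$. By the previous paragraph, $(\bar y,\nu)$ is admissible for $w_k(t)$. Since the mean of $\|e\|$ tends to zero, $\Phi_h(t)$ tends to the cost of $(\bar y,\nu)$. This step is unaffected by adding a bounded continuous function of $(y,t)$ to $f$.

Thus $\liminf\Phi_h(t)\ge w_k(t)$. Since $F(x_h)=\int_\Omega\Phi_h\,dt+o(1)$, Fatou's lemma completes the proof. □

## 4.2 Convergence

**Theorem 4.2** (Convergence between Thresholds). *Let $k=0$, or let the problem have order at least $k\ge1$. If $\lambda^{\alpha_{k+1}}\ll\omega\ll\lambda^{\alpha_k}$, then*

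$$F(x_h^*)\to W_k\qquad\text{and}\qquad r(x_h^*)=o(\omega).$$

Proof: By (3) and Lemma 4.1, it suffices to show that $\limsup F_\omega(x_h^*)\le W_k$. Since $\lambda^{\alpha_{k+1}}\ll\omega$ and $h^2\ll\omega$, we can choose $\delta$ with

$$\max\{h,\lambda/\omega\}\ll\delta\ll\omega^{1/(2k+2)} .$$

Cut $\Omega$ at nodes into blocks $I$ with $|I|\asymp\delta$. In each block choose $t_I$ such that $w_k(t_I)$ is at most the mean of $w_k$ over $I$.

For $k=0$, let $(\bar v,\bar y,\bar z)$ attain $w_0(t_I)$. Put $\hat y:=\bar y+(t-t_I)\bar v$ and $\hat z:=\bar z$ on $I$. Then $\|c\|=\mathcal O(\delta)$.

For $k\ge1$, let $(\bar y,\nu)$ attain $w_k(t_I)$. Solve $\dot y=\int g(y,z,t)\,d\nu(z)$ on $I$ with $y(t_I)=\bar y$. Because the order is at least $k$,

$$\frac{d^j}{dt^j}\,a(y(t),t)=\int a_j(y(t),z,t)\,d\nu(z)\qquad(0\le j\le k).$$

These derivatives vanish at $t_I$, so $a(y(t),t)=\mathcal O(\delta^{k+1})$. The same bound holds for $\chi(y(t))$, since $\chi$ is flat on $Y$. Apply Lemma 2.4 with $\varepsilon=\mathcal O(\delta^{k+1})$, taking for $\nu_t$ the image of $\nu$ under $z\mapsto(g(y(t),z,t),z)$.

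In both cases, use one-sided limits at the ends of the blocks, and then set $\hat y(t^{(i)}):=y^*(t^{(i)})$, so that $b=0$. All constants are uniform over the blocks, by compactness. The polygon satisfies

$$F(\hat x)\le W_k+\mathcal O(\delta+h/\delta),\qquad r(\hat x)+\lambda J(\hat y)=\mathcal O\big(\delta^{2k+2}+h^2+\lambda/\delta\big)=o(\omega).$$

Lemma 2.3 gives the claim. □

## 4.3 Thresholds

At a threshold, the cost of the jumps balances the drift off the constraint. For $k\ge1$ define

$$\gamma_k:=\frac1{2k+1}\Big(\frac{k!}{(2k)!}\Big)^2,\qquad C_k:=\frac{(2k\gamma_k)^{1/(2k+1)}}{\alpha_k}.$$

We use two elementary facts. First, consider vector-valued polynomials $P(t)=\beta t^k/k!+\text{lower terms}$ on an interval $I$. The extremal property of the Legendre polynomials gives

$$\min_P\int_I\|P\|^2dt=\gamma_k\|\beta\|^2|I|^{2k+1}.\tag{6}$$

Second,

$$\inf_{s>0}\Big\{\gamma_k\|\beta\|^2s^{2k}+\frac{K^2h}s\Big\}=C_k\,(K^2h)^{\alpha_k}\,\|\beta\|^{2/(2k+1)}.\tag{7}$$

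**Theorem 4.3** (Convergence at a Threshold). *Let $p$ be fixed and $k\ge1$. Let the problem have order at least $k+1$. Assume that the $y$-Jacobian of $(a_0,\dots,a_{k-1})$ has full row rank at every zero of this map in $Y\times\overline\Omega$. If $(K^2h)^{\alpha_k}/(2\omega)\to\kappa\in(0,\infty)$, then $F_\omega(x_h^*)\to\int_\Omega w\,dt$, where*

$$w(t):=\min_{y\in Y,\ z\in\mathcal Z}\Big\{f\big(g(y,z,t),y,z,t\big)+\kappa C_k\|a_k(y,t)\|^{2/(2k+1)}:\ a_j(y,t)=0\ \text{ for }j<k\Big\}.$$

Proof: Put $\delta:=h^{1/(2k+1)}$. Then $\omega\asymp\delta^{2k}=h/\delta$ and $\lambda/h\to1$.

*Lower bound.* Choose a continuous, compactly supported $\psi(y,t)$ with $0\le\psi\le\kappa C_k\|a_k\|^{2/(2k+1)}$, and with equality on the right for $y\in Y$. Lemma 4.1, with $k-1$ in place of $k$, gives

$$\liminf\Big(F(x_h^*)+\int_\Omega\psi(y_h^*,t)\,dt\Big)\ge\int_\Omega w\,dt .$$

It remains to show that $r(x_h^*)/(2\omega)\ge\int_\Omega\psi(y_h^*,t)\,dt-o(1)$.

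Fix $\theta\in(0,1)$ and $A>1$. Lemma 2.1 gives $|B|=Nh=\mathcal O(\omega)$. Since $p$ is fixed, (2) with $s=\theta^2$ shows that $\dot y_h^*$ is uniformly bounded outside $B$.

Cut $\Omega\setminus B$ into at most $N+1+|\Omega|/(A\delta)$ intervals of length at most $A\delta$. Discard those on which $\|c\|\ge K/2$ almost everywhere. Their total length is $\mathcal O(\omega)$.

Each remaining interval $I$ contains a point $t_I$ with $\|c\|<K/2$. For small $h$, it follows that $y_h^*$ is bounded and $\|a\|\le K$ on $I$. In the notation of (5), we therefore have on $I$

$$\|u_0\|\le\|c\|,\qquad\|e\|\le C\|c\|,\qquad u_k=\beta_I+\mathcal O(\delta),\quad\text{where }\beta_I:=u_k(t_I).$$

Integrating (5) $k$ times gives

$$u_0=P_I+\mathcal O\Big(\delta^{k+1}+\int_I\|c\|\,dt\Big),$$

where $P_I=\beta_It^k/k!+\text{lower terms}$. By the Cauchy–Schwarz inequality, the squared $L^2$-norms of these errors sum to $\mathcal O(\delta^2\omega)$. We use (6) outside $B$ and Lemma 2.1 on $B$. With the bound on the number of intervals, this yields

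$$r(x_h^*)\ge\sum_I\Big(\gamma_k\|\beta_I\|^2|I|^{2k+1}+\theta^2K^2h\Big)-\frac{K^2|\Omega|\,h}{A\delta}-o(\omega).$$

Now (7), with $s=|I|$, gives

$$\frac{r(x_h^*)}{2\omega}\ge\theta^2\int_\Omega\psi(y_h^*,t)\,dt-\frac{C'}A-o(1),$$

where $C'$ is independent of $A$ and $\theta$. Let $h\to0$, and then $A\to\infty$ and $\theta\to1$.

*Upper bound.* Fix $\eta>0$. Cut $\Omega$ at nodes into blocks $I$ with $|I|\asymp\sqrt\delta$. In each block choose $t_I$ such that $w(t_I)$ is at most the mean of $w$ over $I$. Let $(\bar y,\bar z)$ attain $w(t_I)$, and put $\beta_I:=a_k(\bar y,t_I)$.

Let $s_I$ be the minimizer in (7) with $\|\beta_I\|+\eta$ in place of $\|\beta\|$, rounded up to a multiple of $h$. Then $s_I\asymp\delta$ uniformly in $I$, and the rounding changes it by a factor $1+o(1)$. Cut $I$ into segments $(t',t'+s_I)$, truncating the last one.

On each segment, let $P$ be the minimizer in (6) for $\beta_I$ and the untruncated interval. Then $P^{(j)}(t')=\mathcal O(\delta)$ for $j<k$. By the rank condition and the implicit function theorem, there is $y'=\bar y+\mathcal O(\sqrt\delta)$ with

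$$a_j(y',t')=P^{(j)}(t')\qquad(0\le j<k).$$

The constant is uniform by compactness. Solve $\dot y=g(y,\bar z,t)$ with $y(t')=y'$. The $k$-th derivative of $a(y(t),t)$ is $\beta_I+\mathcal O(\sqrt\delta)$. Hence

$$a(y(t),t)=P(t)+\mathcal O(\delta^{k+1/2}).$$

Flatness gives $\chi(y(t))=\mathcal O(\delta^{k+1})$.

Interpolate these arcs linearly on the mesh. This changes $y$ and $\dot y$ by $\mathcal O(h)=o(\sqrt\omega)$. Choose nodal values as in the proof of Theorem 4.2. The resulting polygon satisfies

$$r(\hat x)+K^2\lambda J(\hat y)\le\sum_I|I|\Big(\gamma_k\|\beta_I\|^2s_I^{2k}+\frac{K^2h}{s_I}\Big)+o(\omega).$$

On each block, its running cost is $f(g(\bar y,\bar z,t_I),\bar y,\bar z,t_I)+\mathcal O(\sqrt\delta)$. Lemma 2.3 and (7) give

$$\limsup F_\omega(x_h^*)\le\int_\Omega w\,dt+\kappa C_k|\Omega|\,\eta^{2/(2k+1)} .$$

Let $\eta\to0$. □

## 4.4 Example

We show that every threshold occurs. Fix $n\ge1$. Let $\Omega=(0,1)$, $n_z=0$ and $y=(q_0,\dots,q_n,\xi)$. Consider the semi-explicit problem with

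$$\dot q_j=q_{j+1}\ \ (j<n),\qquad\dot q_n=0,\qquad\dot\xi=0,\qquad a=q_0,\qquad b=\min\{1,\|y(0)\|\},$$

$$f=\min\{1,|\xi-1|\}+\sum_{j=1}^n\min\{1,|q_j-1|\}.$$

Let $Y$ be the ball of radius $n+2$ about the origin, let $\chi=K$ outside a larger ball, and take $c$ scalar and nonnegative. Assumptions 1–4 hold. The only feasible point is $y^*=0$, so $F(x^*)=n+1$.

We have $a_j=q_j$ for $j\le n$, and $a_j=0$ afterwards. In (JP), all $q_j$ vanish almost everywhere, while one jump at $t=0$ moves $\xi$ to $1$. Hence

$$W_k=\min\{k,n\},\qquad V(\kappa)=n+\min\{1,\kappa\}.$$

For fixed $p$ and $\omega=h^\alpha$, we obtain

$$\lim_{h\to0}F(x_h^*)=\begin{cases}\min\{k,n\}&\text{if }\frac{2k}{2k+1}<\alpha<\frac{2k+2}{2k+3},\\[2pt] n+1&\text{if }1<\alpha<2.\end{cases}$$

**Remark: Residual Tolerance** By Theorem 3.2, $\limsup r(x_h)/\lambda<K^2$ implies $\liminf F(x_h)\ge V(\infty)$. The constant $K^2$ is optimal for every sequence of degrees. Indeed, in the example take $q=0$, with $\xi=1-Q$ on the first element and $\xi=1$ elsewhere. Then $r(x_h)\le(1+o(1))K^2\lambda$, but $F(x_h)\to n<V(\infty)$.

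**Remark: Parameter Choice** The rule proposed in [1] is $\omega=h^{\ell/2}$ with $0<\ell\le p$ and fixed $p$. For $\ell<4/3$, and hence always for $p=1$, Theorem 4.2 shows that the computed cost tends to the pointwise value $W_0$. For $2<\ell<4$, Theorem 3.3 shows that it tends to the relaxed optimal value. This is consistent with the one-sided estimates of [1].

# 5 Conclusions

Clipping the residual leaves the feasible set of (OCP) unchanged, but it can change the limit of the transcription method. The deciding quantity is the residual $K^2\lambda$ of a single jump. Under our assumptions, $h^2\ll\omega\ll\lambda$ guarantees convergence to the relaxed problem.

These results are asymptotic for fixed $K$. With a clipping level as large as the $10^8$ suggested in [3], the price $K^2\lambda/(2\omega)$ is large on practical meshes, and we would not expect jumps to be observed there.

**Outlook** For a constraint whose $n$-th derivative contains the control, we have not determined the limit when $\lambda\ll\omega=\mathcal O(\lambda^{\alpha_{n+1}})$, or when $\omega\asymp\lambda^{\alpha_n}$. Theorem 4.3 for growing $p$ also remains open, as does the price of a jump under numerical quadrature.
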